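# On the Growth and Undecidability of Trade-off Bounds for Multicriteria Discrete Time Linear Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multicriteria discrete time control problems with linear state equations, box constraints on the inputs and linear terminal criteria are studied. For a fixed horizon $N$, the efficient controls have a least common Geoffrion bound $M_N$, which is comparable to their least common exact penalty parameter. For rational data and a state matrix with a single, positive eigenvalue, any number of criteria being allowed, the possible growth laws of $1+M_N$ are determined up to constant factors. They are exactly the functions $\max\{1,\max|G/F|\}$, where $F,G$ are integer polynomials and the inner maximum is over the integer points of $[1,N]^d$ with $F\ne0$. Consequently, for one fixed bank of integrators and a fixed, large number of criteria, no algorithm decides from the cost matrix whether $M_N$ is bounded. For a fixed stable plant with infinite horizon, it is undecidable whether all efficient controls are properly efficient. In contrast, for every bank of integrators, $M_N$ is bounded for an open dense set of real cost matrices of full measure.

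**Key words:** Multiobjective optimization, Properly efficient solution, Exact penalty, Multicriteria discrete time optimal control, Hilbert's tenth problem

## 1. Introduction

The subject of this paper is the family of multicriteria control problems

$$
(\mathrm{MDOC}_N)\qquad
\begin{array}{ll}
\min & f(u)=Cx(N)\\
\text{s.t.} & x(k+1)=Ax(k)+Bu(k),\quad x(0)=0,\\
& u(k)\in[-1,1]^r,\quad k=0,\dots,N-1.
\end{array}
$$

The *plant* $(A,B)$ and the $l\times n$ *cost matrix* $C$, $l\ge2$, do not depend on the horizon $N$. Outcomes are compared componentwise. We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the maximum norm. For positive functions of $N$, $g\asymp h$ means that $g/h$ and $h/g$ are bounded.

DEFINITION 1.1. A feasible control $u$ is *efficient* if no feasible $u'$ satisfies $f(u')\le f(u)$ and $f(u')\neq f(u)$. Its *trade-off bound* $M(u)\in[0,\infty]$ is the least $M$ such that, for all $i$ and all feasible $u'$,

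$$
f_i(u)-f_i(u')\le M\,L(u'),\qquad L(u')=\max\{0,\ \max_j\,(f_j(u')-f_j(u))\}. \tag{1}
$$

It is *properly efficient* in the sense of Geoffrion [6] if $M(u)<\infty$. The supremum of $M(u)$ over the efficient controls of $(\mathrm{MDOC}_N)$ is denoted by $M_N$.

DEFINITION 1.2. A *chain of integrators* is a single-input plant with state matrix $I+J$ and input vector $e_1$, where $Je_i=e_{i+1}$ and $J$ annihilates the last unit vector. A *bank of integrators* is a direct sum of such chains, each with its own input.

Benson and Morin [3] related proper efficiency in convex problems to the stability of scalar programs. Huang and Yang [7] showed, without convexity, that an efficient solution is proper exactly when a single scalar program is stable, or equivalently has an exact penalty function. They applied this to a discrete time control model of which $(\mathrm{MDOC}_N)$ is the simplest case.

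REMARK 1.1. The proof of [7, Theorem 3.1] is quantitative. Fix positive weights $\lambda_i$ with sum one, and let $\varrho(u)$ be the least $\varrho\ge0$ such that $u$ minimizes $\lambda^Tf+\varrho L$. Averaging (1) gives $\varrho(u)\le M(u)$. Exactness gives $\lambda_i(f_i(u)-f_i(u'))\le(\varrho(u)+1-\lambda_i)L(u')$. Hence

$$1+\varrho(u)\le 1+M(u)\le (1+\varrho(u))/\min_i\lambda_i .$$

So the results below on the growth of $M_N$ are also results on exact penalty parameters.

By the theorem of Isermann [8], $M_N$ is finite for each $N$. This says nothing about long horizons, whereas in control a penalty parameter has to be chosen in advance; see, e.g., Kerrigan and Maciejowski [10]. It is therefore natural to ask how $M_N$ can grow, and to look for a test on $(A,B,C)$ which tells whether one bound serves all horizons.

Several nearby problems are known to be hard. Tunçel [19] proved that a related condition number of a single linear program is NP-hard to approximate. Ouaknine and Worrell [13] linked sign problems for linear recurrences to open questions of Diophantine approximation. Many control problems for hybrid and saturated systems are undecidable (Blondel and Tsitsiklis [4]), and Löfberg [11] recently proved this for the stability of constrained linear model predictive control. Closest to our setting, Fijalkow et al. [5] showed that reachability for linear plants is undecidable when the control set is a finite union of affine subspaces. For convex polytopes they obtained hardness relative to the open Positivity problem. In $(\mathrm{MDOC}_N)$ there is no switching, feedback or state constraint, and the control set is a cube.

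In this paper we answer the first question for rational data when $A$ has a single, positive eigenvalue and the number of criteria is unrestricted. Up to constant factors, the functions $1+M_N$ are precisely the maxima of absolute values of rational functions over integer cubes, truncated below at $1$. All of them occur for banks of integrators (Theorem 3.2). The main step is a construction in which the efficient controls with large trade-off bounds correspond to the integer zeros of a prescribed polynomial (Theorem 3.1).

We then show that the desired test does not exist, even for a fixed plant and a fixed, large number of criteria (Theorem 4.1). For a fixed stable plant, it is also undecidable whether the conclusion of Isermann's theorem holds at infinite horizon (Theorem 4.2). Finally, we settle two tractable cases: generic criteria on a bank of integrators, and two criteria with positive real spectrum.

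Three ingredients are borrowed. Polynomials have been encoded in powers of unipotent matrices before, e.g., by Bell et al. [2]. The evaluation of a polynomial by a triangular linear system is in the spirit of Valiant [20]. The splitting of a vector into sign-compatible parts goes back to Rockafellar [14]. What we add is a way of forcing many inputs to switch at the same time while keeping all unintended switching patterns harmless.

## 2. Trade-off bounds and supporting weights

Let $b_j$ be the $j$-th column of $B$. We call $v_j(k)=CA^{k-1}b_j$ the *generators*. With $u_{jk}=u_j(N-k)$,

$$f(u)=\sum_{k=1}^N\sum_{j=1}^r u_{jk}\,v_j(k).$$

If the spectral radius of $A$ is less than one, this formula also defines a problem $(\mathrm{MDOC}_\infty)$, in which the plant has been driven over an infinite past. In all cases the outcome set is compact and convex.

Let $\Delta=\{w\in R^l_+:\sum_i w_i=1\}$, and let $W(u)$ be the set of $w\in\Delta$ such that $u$ minimizes $w^Tf$. Thus $w\in W(u)$ if and only if, for all $j,k$,

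$$w^Tv_j(k)\le0\ \text{ when } u_{jk}>-1,\qquad w^Tv_j(k)\ge0\ \text{ when } u_{jk}<1. \tag{2}$$

If $W(u)$ contains a strictly positive vector, then $u$ is efficient. For finite $N$ the converse is true [1, 8].

DEFINITION 2.1. A vector $w'$ *conforms* to $w$ if, for each generator $v$, the number $w'^Tv$ is zero or has the sign of $w^Tv$. The control $u^w$ is defined by $u^w_{jk}=-\operatorname{sgn}w^Tv_j(k)$, where $\operatorname{sgn}0=0$.

By (2), if $w\in W(u)$ and $w'\in\Delta$ conforms to $w$, then $w'\in W(u)$. Moreover, $W(u^w)$ consists exactly of the vectors in $\Delta$ that conform to $w$.

The next lemma is a form of the standard relation between weights and trade-offs (cf. Geoffrion [6] and Kaliszewski [9]).

LEMMA 2.1. *Let $N\le\infty$, let $u$ be efficient, and put $\omega_i(u)=\max\{w_i:w\in W(u)\}$. Then $1+M(u)=1/\min_i\omega_i(u)$.*

*Proof.* For fixed $i$, condition (1) says that $f(u)$ minimizes the convex function

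$$g\mapsto g_i+M\max\{0,\max_{j\ne i}(g_j-f_j(u))\}$$

on the outcome set. This holds if and only if $f(u)$ minimizes the linear function given by one of its subgradients at $f(u)$. These subgradients are $e_i+M\mu$ with $\mu\ge0$, $\mu_i=0$ and $\sum_j\mu_j\le1$. After normalization, the condition becomes $\omega_i(u)\ge1/(1+M)$. □

For $g=(g_1,\dots,g_{l-1})\in(R^l)^{l-1}$, let $K(g)=\{w\in\Delta:w^Tg_p\ge0\text{ for all }p\}$. Put

$$\Phi(g)=1\Big/\min_i\max_{w\in K(g)}w_i$$

if $K(g)$ contains a strictly positive vector, and $\Phi(g)=1$ otherwise.

LEMMA 2.2. *For finite $N$, $1+M_N$ is the maximum of $\Phi(g)$ over all $g$ with entries in $\{0\}\cup\{\pm v_j(k):j\in[r],\,k\in[N]\}$.*

*Proof.* Let $w\in K(g)$ be strictly positive. Then $u^w$ is efficient and $W(u^w)\subset K(g)$, so $1+M(u^w)\ge\Phi(g)$.

Conversely, let $u$ be efficient and let $i$ minimize $\omega_i(u)$. The half-spaces (2) have a common point in $\Delta$, but none in the convex set $\{w\in\Delta:w_i>\omega_i(u)\}$. By Helly's theorem in dimension $l-1$, at most $l-1$ of them already exclude this set. They define $g$ with $W(u)\subset K(g)$ and $\max_{K(g)}w_i=\omega_i(u)$. Hence $\Phi(g)\ge1+M(u)$. □

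In particular, $M_N$ is nondecreasing in $N$. For rational data it is a computable rational number.

We shall use the following coordinates on the hyperplane $\sum_iw_i=1$:

$$z_1=w_1,\qquad z_i=w_i-w_l\quad(2\le i\le l-1). \tag{3}$$

LEMMA 2.3. *The map (3) is an affine bijection onto $R^{l-1}$, and $\|z\|\le1$ on $\Delta$. If $z_1\ge0$ and $\|z\|\le1/(4l)$, then $w\in\Delta$ and $w_i\ge1/(2l)$ for $i\ge2$.*

*Proof.* The inverse map is given by $(l-1)w_l=1-\sum_iz_i$. In the last assertion this yields $w_l\ge3/(4l)$, and hence $w_i\ge1/(2l)$ for $i\ge 2$. □

## 3. Characterizations of the growth of trade-off bounds

Let $P$ be an integer polynomial in $d$ variables, of degree at most $D\ge1$ in each. Write $P(m)=\sum_{a\in\mathcal A}p_am^a$, where $\mathcal A=\{0,\dots,D\}^d$. We first attach a system of linear forms to $P$.

Let $*$ be one further index, with the convention that $a_j=0$ for all $j$ when $a=*$. Let $t$ be the vector of the variables

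$$\varepsilon,\quad \tau,\quad s,\quad t_{a,j}\quad(a\in\mathcal A\cup\{*\},\ j\in[d]).$$

Put $t_{a,0}=\tau$ for $a\in\mathcal A$, and $t_{*,0}=s$. For $k\ge1$ and $0\le\theta\le1$, define

$$
E_{a,j}(k)=t_{a,j}-k^{a_j-D}t_{a,j-1},\qquad
T=t_{*,d}-2\sum_{a\in\mathcal A}p_at_{a,d},\qquad
S(\theta)=\varepsilon-s-\theta\tau .
$$

LEMMA 3.1. *Let $m$ be a $d$-tuple of positive integers and let $0\le\theta\le1$.*

(a) *The forms $E_{a,j}(m_j)$, $T$, $\tau$, $S(\theta)$ are a basis of the linear forms in $t$.*

(b) *There is an integer linear combination $Z$ of $T$ and the $E_{a,j}(m_j)$ such that*

$$\varepsilon=(2P(m)+\theta)\tau+S(\theta)+Z. \tag{4}$$

(c) *If $\tau$, $S(\theta)$ and all $E_{a,j}(m_j)$ lie in $[-1,1]$, then $\|t\|\le|\varepsilon|+d+2$.*

*Proof.* The values of the forms in (a) determine successively the $t_{a,j}$ with $a\in\mathcal A$, then $t_{*,d},\dots,t_{*,1},s$, and finally $\varepsilon$. There are as many forms as variables, so (a) holds.

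Put $Q_j=(m_1\cdots m_j)^D$. Solving the recursion along the index $j$ gives

$$Q_d\,t_{a,d}=m^at_{a,0}+\sum_{j=1}^dQ_j\,m_{j+1}^{a_{j+1}}\cdots m_d^{a_d}\,E_{a,j}(m_j).$$

Substitution in $Q_dT$ shows that $s-2P(m)\tau$ is an integer combination of $T$ and the $E_{a,j}(m_j)$. This proves (b).

For (c), note that $|s|\le|\varepsilon|+2$ and $|t_{a,j}|\le|t_{a,j-1}|+1$. □

Now introduce further variables $y_1,\dots,y_d$, and put $l=d(|\mathcal A|+2)+4$. Identify the $l-1$ variables $(y,t)$ with the coordinates (3) as follows: $\varepsilon=z_1$, every other component of $t$ is one of the $z_i$, and every $y_j$ is $8l$ times one of the remaining $z_i$. With $\eta_k=1/(16k^2)$, consider the sequences of affine forms

$$
y_j-\frac1k,\qquad y_j-\frac1k+\eta_kE_{a,j}(k),\qquad T,\qquad\tau\qquad(k=1,2,\dots). \tag{5}
$$

There are $l-2$ such sequences, the last two being constant. They will be completed by one more. The first completion is

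$$y_1-\frac1k+\eta_kS(\gamma(k)), \tag{6}$$

where either $\gamma(k)=k^{-c}$ for an integer $c\ge1$, or $\gamma(k)=2^{-k}$.

These sequences can be realized by a plant. Let $\gamma(k)=k^{-c}$, multiply the forms by $16k^{D+c+2}$, and homogenize them by means of $1=\sum_iw_i$. Each sequence becomes $w^Tv(k)$, where $v$ is a vector of integer polynomials in $k$ of degree at most $D+c+2$. For a chain of integrators,

$$(I+J)^{k-1}e_1=\sum_{i\ge0}\binom{k-1}{i}e_{i+1}.$$

So these $v(k)$ are the generators of a bank of $l-1$ chains of length $D+c+3$, with an integer matrix $C$ computable from $P$.

If $\gamma(k)=2^{-k}$, multiply (6) by $32k^2$ instead. The result is a polynomial in $k$ minus $2^{1-k}\tau$. It is realized by adding one state with eigenvalue $1/2$, driven by the same input. Positive factors do not affect conformity, so we may work with the forms (5) and (6) themselves.

The variables $y_j$ serve to make many inputs select the same time. Let

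$$I_k=[1/k-4\eta_k,\ 1/k+4\eta_k].$$

These intervals lie in $(0,2)$ and are pairwise disjoint. For a tuple $m$ and a vector $q=(\xi,t)$ with $\xi\in R^d$, let $\pi_m(q)$ be the point $(y,t)$ with $y_j=1/m_j+\eta_{m_j}\xi_j$.

LEMMA 3.2. (a) *Let $\|t\|\le1$ and $\|\xi\|\le4$. At $\pi_m(\xi,t)$, every form in (5), (6) that contains $y_j$ and has time $k\neq m_j$ has the sign of $1/m_j-1/k$.*

(b) *Let $N<\infty$ and $\|t\|\le1$. For every $y$ there are $m\in[N]^d$ and $\|\xi\|\le4$ such that all forms with $k\le N$ have the same signs at $(y,t)$ and at $\pi_m(\xi,t)$.*

(c) *If $\|q\|=1/(4l)$ and $\varepsilon\ge0$, then $\pi_m(q)$ is a weight $w\in\Delta$ with $w_1=\varepsilon$ and $w_i\ge1/(2l)$ for $i\ge2$.*

*Proof.* If $\|t\|\le1$, then $|E_{a,j}(k)|\le2$ and $|S(\theta)|\le3$. So whenever $y_j$ is not interior to $I_k$, all forms of time $k$ containing $y_j$ have the nonzero sign of $y_j-1/k$. This gives (a).

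For (b), if $y_j$ lies in none of $I_1,\dots,I_N$, move it to the nearest endpoint of one of them. By the preceding observation no sign changes.

Part (c) follows from Lemma 2.3, because $0<y_j<2$. □

THEOREM 3.1. *Let $\gamma(k)=k^{-c}$ or $\gamma(k)=2^{-k}$, and put*

$$H(N)=\max\big(\{1\}\cup\{1/\gamma(m_1):m\in[N]^d,\ P(m)=0\}\big).$$

*The control problem with generators (5), (6) satisfies, for every $N$,*

$$H(N)\le1+M_N\le4l(d+3)H(N).$$

*The plant and the number of criteria depend only on $d$, $D$ and $\gamma$. For $\gamma(k)=k^{-c}$ the plant is a bank of integrators.*

*Proof.* Fix $m\in[N]^d$ and put $\theta=\gamma(m_1)$. By Lemma 3.2(a), the only forms whose signs at $\pi_m(q)$ depend on $q$, for $\|t\|\le1$ and $\|\xi\|\le4$, are positive multiples of

$$\xi_j,\qquad \xi_j+E_{a,j}(m_j),\qquad T,\qquad\tau,\qquad \xi_1+S(\theta). \tag{7}$$

By Lemma 3.1(a), these are a basis of the linear forms in $q$. Let $q^1,\dots,q^{l-1}$ be the dual basis.

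'Upper bound.' Let $u$ be efficient and choose a strictly positive $w\in W(u)$. By Lemma 3.2(b), $w$ has the same signs as some $\pi_m(q)$ with $\varepsilon(q)=w_1>0$. Write $q=\sum_p\zeta_pq^p$, where the $\zeta_p$ are the values of the forms (7) at $q$. There is $p$ with $\zeta_p\varepsilon(q^p)>0$. Put $q'=\operatorname{sgn}(\zeta_p)q^p$ and $\varepsilon'=\varepsilon(q')>0$.

At $q'$, each of $\xi_j$, $E_{a,j}(m_j)$, $T$, $\tau$ and $S(\theta)$ belongs to $\{0,\pm1\}$. There are two cases.

- If $\tau=0$, then $\varepsilon'$ is an integer by (4), so $\varepsilon'\ge1$.
- If $\tau\ne0$, then all the other forms in (7) vanish, and $\varepsilon'=|2P(m)+\gamma(m_1)|$. This is at least $1$ if $P(m)\ne0$, and equals $\gamma(m_1)$ if $P(m)=0$.

In both cases $\varepsilon'\ge1/H(N)$. By Lemma 3.1(c),

$$\frac{\varepsilon'}{\|q'\|}\ge\frac{\varepsilon'}{\varepsilon'+d+2}\ge\frac1{(d+3)H(N)}.$$

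Rescale $q'$ to norm $1/(4l)$, and let $w'$ be the weight $\pi_m(q')$. All forms in (7) but one vanish at $q'$, and that one has the same sign as at $q$. Hence $w'$ conforms to $w$, and $w'\in W(u)$. By Lemma 3.2(c), every component of $w'$ is at least $1/(4l(d+3)H(N))$. Lemma 2.1 gives the upper bound.

'Lower bound.' Let $m\in[N]^d$ and $P(m)=0$. Take the dual basis vector of the form $\tau$ and rescale it to norm $1/(4l)$. By (4) it has $\varepsilon=\gamma(m_1)\tau>0$, so it gives a strictly positive weight $w$. Thus $u^w$ is efficient.

Every $w'\in W(u^w)$ annihilates the generators that $w$ annihilates. So at $w'$ we have $y_j=1/m_j$, and therefore $E_{a,j}(m_j)=T=S(\theta)=0$. By (4) and Lemma 2.3,

$$w'_1=\gamma(m_1)\tau\le\gamma(m_1).$$

Lemma 2.1 yields $1+M(u^w)\ge1/\gamma(m_1)$. □

For $\gamma(k)=k^{-c}$ we denote the function $H$ by $H_{P,c}$. To prove a converse we need the following lemma. A set is called *rational semialgebraic* if it is a finite Boolean combination of sets $\{G\ge0\}$, with $G$ a polynomial over the rationals.

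LEMMA 3.3. *Let $\Psi\ge1$ be a function of $d$ positive integers and let $c\ge1$ be an integer. Suppose that $\Psi\le N^c$ on $[N]^d$ for every $N\ge2$. Suppose also that the positive integer solutions $(m_0,m)$ of $m_0^c\le\Psi(m)$ are those lying in some rational semialgebraic set. Then $\max_{[N]^d}\Psi\asymp H_{P,c}(N)$ for some integer polynomial $P$.*

*Proof.* Clear denominators. On integer points the negation of $G\ge0$ is $-G-1\ge0$. So the condition is built from inequalities $G\ge0$, with $G$ an integer polynomial, by conjunction and disjunction.

Choose $e$ such that $|G|<N^e$ on $[N]^{d+1}$ for all $N\ge2$. On this cube, $G\ge0$ holds if and only if

$$G=\sum_{i=0}^{e-1}(s_i-1)b^i\quad\text{for some } b,s_0,\dots,s_{e-1}\in[N].$$

Indeed, one may take $b=N$ and expand $G$ in base $N$.

Use new auxiliary variables for each inequality, sums of squares for conjunctions, and products for disjunctions. This gives a polynomial $P$, with first variable $m_0$, such that $H_{P,c}(N)=\lfloor(\max_{[N]^d}\Psi)^{1/c}\rfloor^c$ for $N\ge2$. That number is within a factor $2^c$ of $\max_{[N]^d}\Psi$. □

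THEOREM 3.2. *For a positive function $h$ of $N$, the following statements are equivalent.*

(a) *$h\asymp1+M_N$ for a problem with rational data in which $A$ has a single, positive eigenvalue.*

(b) *$h\asymp1+M_N$ for a bank of integrators and an integer cost matrix.*

(c) *For some integer polynomials $F,G$ in $d$ variables,*

$$h(N)\asymp\max\big(\{1\}\cup\{|G(m)/F(m)|:m\in[N]^d,\ F(m)\ne0\}\big).$$

(d) *$h\asymp H_{P,c}$ for some integer polynomial $P$ and some integer $c\ge1$.*

*Proof.* Theorem 3.1 gives (d)⇒(b), and (b)⇒(a) is trivial.

(a)⇒(d). The eigenvalue $\beta$ is rational, since it equals $(\operatorname{tr}A)/n$. Hence $\bar v_j(k)=\beta^{1-k}v_j(k)$ is a polynomial in $k$ with rational coefficients. For $m\in[N]^{l-1}$, let $\Psi(m)$ be the maximum of

$$\Phi\big(\sigma_1\bar v_{j_1}(m_1),\dots,\sigma_{l-1}\bar v_{j_{l-1}}(m_{l-1})\big)$$

over all $j_p\in[r]$ and $\sigma_p\in\{0,\pm1\}$. Positive factors do not change $\Phi$, so Lemma 2.2 gives $1+M_N=\max_{[N]^{l-1}}\Psi$.

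Each positive number $\max_{K(g)}w_i$ that occurs here is a coordinate of a vertex of a polytope. That polytope is defined by integer inequalities whose coefficients are polynomially bounded in $N$. By Cramer's rule, $\Psi\le N^c$ for all $N\ge2$ and a suitable $c$.

The condition $m_0^c\le\Psi(m)$ is a first-order formula over the reals with rational coefficients. By quantifier elimination [18] it defines a rational semialgebraic set. Lemma 3.3 now applies.

(c)⇒(d). Apply Lemma 3.3 to $\Psi=\max\{1,|G/F|\}$, with $\Psi=1$ where $F=0$. The growth condition holds because $|F|\ge1$ at the remaining integer points.

(d)⇒(c). Take $G=m_1^c$ and $F=1+m_1^cP^2$. The quotient equals $m_1^c$ where $P=0$, and is less than $1$ elsewhere. □

REMARK 3.1. The polynomial $P=m_1^b-m_2$ gives $1+M_N\asymp N^{c/b}$. So every positive rational exponent occurs.

## 4. Uniform proper efficiency for multicriteria discrete time control problems

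We now apply Theorem 3.1 to the existence of a bound valid for all horizons. The theorem of Davis, Putnam, Robinson and Matiyasevich [12] states that every recursively enumerable set of tuples of positive integers is the projection of the set of positive integer zeros of an integer polynomial.

Let $\mathcal W_1,\mathcal W_2,\dots$ be a standard enumeration of the recursively enumerable sets of pairs of positive integers. The theorem provides one polynomial $U$ such that

$$(m_1,m_2)\in\mathcal W_e\iff U(e,m_1,\dots,m_d)=0\ \text{ for some positive integers }m_3,\dots,m_d.$$

THEOREM 4.1. *There are a bank of integrators and a number $l$ of criteria with the following properties.*

(a) *The set of integer cost matrices with $\sup_NM_N<\infty$ is $\Sigma^0_2$-complete. In particular, it is undecidable.*

(b) *No algorithm returns an upper bound on $\sup_NM_N$ for every integer cost matrix for which this number is finite.*

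(c) *For every computable, nondecreasing, unbounded function $\varphi$ with positive integer values, there is an integer cost matrix with $M_N\to\infty$ and $M_N=O(\varphi(N))$.*

*For another fixed plant and number of criteria, boundedness remains undecidable under the promise that either $M_N$ is bounded or $1+M_N\ge2^N$ for all large $N$.*

*Proof.* Apply Theorem 3.1 with $\gamma(k)=1/k$ to the polynomials $U(e,\cdot)$. Their degrees are bounded, so only the cost matrix depends on $e$, and it does so computably. The sequence $M_N$ is bounded if and only if $\mathcal W_e$ has finitely many first coordinates.

Finiteness of a recursively enumerable set is $\Sigma^0_2$-complete [17]. Boundedness is a $\Sigma^0_2$ property because $M_N$ is computable. This proves (a).

For (b), given a Turing machine, compute $e$ such that $\mathcal W_e=\{(m_1,1)\}$ if the machine halts at step $m_1$, and $\mathcal W_e=\emptyset$ if it never halts. Then $\sup_NM_N$ is finite, and any halting time is at most $1+\sup_NM_N$. An upper bound would therefore decide the halting problem.

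For (c), take $\mathcal W_e=\{(m_1,m_2):m_1\le\varphi(m_2)\}$. Then $H(N)\le\varphi(N)$ and $H(N)\to\infty$.

For the last statement, put a dummy variable in front of $m_1,\dots,m_d$ and use $\gamma(k)=2^{-k}$. If $\mathcal W_e$ is empty, then $H=1$. Otherwise $H(N)=2^N$ for all large $N$. Emptiness of $\mathcal W_e$ is undecidable. □

REMARK 4.1. One scalar input suffices for the undecidability in (a), if the plant is not required to be a bank of integrators. Interleave the generators by putting $v(r(k-1)+j)=v_j(k)$. If their degrees are less than $b$, then $v$ satisfies the recurrence with characteristic polynomial $(\lambda^r-1)^b$. It is therefore the generator sequence of the corresponding single-input companion plant. The new bound at horizon $rN$ equals the old bound at horizon $N$.

At infinite horizon, proper efficiency itself can fail. To study this we complete (5) by the sequence

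$$S(1/k),\qquad k=1,2,\dots, \tag{8}$$

in place of (6). We realize (5) and (8) by a bank of integrators as before, and then replace $A$ by $A/2$. The plant becomes stable, and each generator changes only by a positive factor.

THEOREM 4.2. *For this problem $(\mathrm{MDOC}_\infty)$, all efficient controls are properly efficient if and only if $P$ has no zero in positive integers. Consequently, for a fixed stable plant and a fixed number of criteria, it is undecidable from the integer cost matrix whether all efficient controls are properly efficient.*

*Proof.* Put $\sigma=\varepsilon-s=S(0)$, so that (8) reads $\sigma-\tau/k$. For a tuple $m$, call

$$\xi_j,\qquad\xi_j+E_{a,j}(m_j),\qquad T$$

the *selected forms*. Together with $\sigma$ and $\tau$ they are a basis of the linear forms in $q$.

'Sufficiency.' Suppose that $P$ has no zero, and let $w\in W(u)$ be strictly positive. If $y_j>0$, choose $m_j$ and $\xi_j$ as in Lemma 3.2(b). This is possible because the intervals $I_k$ accumulate only at $0$. If $y_j\le0$, all forms containing $y_j$ are negative, and they stay negative at $y_j=0$ for every $\|t\|\le1$. In that case put $m_j=1$ and $\xi_j=0$, and give $y_j$ the value $0$ in the weight constructed below.

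The pair $(\sigma,\tau)$ is a nonnegative combination of at most two vectors from the list

$$\pm(1,0),\qquad\pm(\theta,1),\quad\theta\in\{0,1,\tfrac12,\tfrac13,\dots\},$$

each of which conforms to it with respect to $\tau$ and all the forms $\sigma-\tau/k$. For $\tau\neq0$, take the vectors whose slopes are adjacent or equal to $\sigma/\tau$. For $\tau=0$ the claim is clear.

Hence $q$ is a nonnegative combination of conforming vectors of two kinds:

- one selected form equals $\pm1$, while the other selected forms, $\sigma$ and $\tau$ vanish;
- all selected forms vanish, and $(\sigma,\tau)$ belongs to the list.

One of these vectors, $q'$, has $\varepsilon'=\varepsilon(q')>0$. By (4), $\varepsilon'$ is either an integer or of the form $|2P(m)+\theta|$, so $\varepsilon'\ge1$. Lemma 3.1(c), applied with $S(0)=\sigma$, gives $\|q'\|\le\varepsilon'+d+2$. Rescaling as in the proof of Theorem 3.1, we obtain a vector in $W(u)$ all of whose components are at least $\kappa=1/(4l(d+3))$.

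By the theorem of Arrow, Barankin and Blackwell [1], every efficient point of a compact convex set in $R^l$ is a limit of points that minimize strictly positive linear functions on the set. Passing to the limit, we find that every efficient control has a supporting weight with all components at least $\kappa$. By Lemma 2.1 it is properly efficient.

'Necessity.' Let $P(m)=0$. Take the two vectors $q$ at which the selected forms vanish and $(\sigma,\tau)$ equals $(0,1)$ and $(1,1)$, respectively. By (4), their values of $\varepsilon$ are $0$ and $1$. After rescaling, they give weights $w^0,w^1\in\Delta$, and $w^1$ is strictly positive. The generators annihilated by $w^0$ are exactly those of the selected forms, and $w^1$ annihilates them too.

Put $u=u^{w^0}$ and suppose that $f(u')\le f(u)$. Then $u'$ also minimizes $(w^0)^Tf$, so it differs from $u$ only at generators annihilated by $w^0$. Thus $(w^1)^T(f(u')-f(u))=0$, and $f(u')=f(u)$. Hence $u$ is efficient.

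Any $w\in W(u)$ conforms to $w^0$. At $w$ the selected forms therefore vanish, and (4) gives $w_1=\sigma$. Also $\sigma-\tau/k\le0$ for every $k$. Hence $w_1=0$, and $u$ is not properly efficient by Lemma 2.1.

The last assertion follows by taking $P=U(e,\cdot)$. □

We next give two cases in which the behaviour of $M_N$ can be determined.

PROPOSITION 4.1. *For every bank of integrators and every $l$, there is an open dense set of real $l\times n$ matrices $C$, with complement of measure zero, for which $\sup_NM_N<\infty$.*

*Proof.* Let $\mathcal Z$ be the closure, in the union of the Grassmannians, of the set of subspaces spanned by at most $l-1$ of the vectors $A^{k-1}b_j$. We claim that this compact set is countable.

Identify the dual space of a chain of length $b$ with the polynomials in $\lambda$ of degree less than $b$, so that $A^{k-1}b_j$ is evaluation at $k$. The span of $p\le b$ distinct evaluations has the annihilator

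$$\prod_{i=1}^p(1-\lambda/k_i)\cdot\{\text{polynomials of degree less than }b-p\}.$$

Along a subsequence, each $k_i$ is constant or tends to infinity. The annihilator then converges to the space obtained by deleting the divergent factors. Taking direct sums over the chains proves the claim.

For $V\in\mathcal Z$ of dimension $p\ge1$, let $O_V$ have orthonormal columns spanning $V$. Consider the matrices $C$ for which all $p\times p$ minors of $CO_V$ are nonzero, for all such $V$. The complement is a countable union of proper algebraic sets, and it is closed because $\mathcal Z$ is compact. For $C$ outside this complement, compactness places the absolute values of all the minors in an interval $[\kappa,1/\kappa]$ with $0<\kappa\le1$.

Let $w$ be a vertex of $W(u)$ with $p+1$ nonzero components, $p\ge1$. These components are determined, up to scale, by $p$ independent equations $w^Tv_j(k)=0$. They are therefore proportional to the absolute values of $p\times p$ minors of some $CO_V$, and each is at least $\kappa^2/l$. The same bound is trivial for $p=0$.

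If $u$ is efficient, each index lies in the support of some vertex of $W(u)$. So $1+M_N\le l/\kappa^2$ by Lemma 2.1. □

PROPOSITION 4.2. *Let $l=2$, let the data be rational, and let all eigenvalues of $A$ be real and positive. Then $1+M_N\asymp N^a\rho^N$ for a computable integer $a$ and a computable algebraic number $\rho\ge1$. In particular, boundedness is decidable.*

*Proof.* By Lemma 2.2, $M_N$ is the largest of the ratios $|g_1/g_2|$ and $|g_2/g_1|$ over the generators $(g_1,g_2)=v_j(k)$, $k\le N$, with $g_1g_2<0$. It is zero if there are none. Each component of $v_j(k)$ is identically zero or asymptotic to $\alpha k^b\beta^k$ with $\alpha\neq0$ and $\beta>0$. These leading terms are computable from the Jordan form of $A$, and they determine the eventual signs and the growth of the ratios. □

Finally, a small example shows that arithmetic difficulties appear with few criteria. Take $l=4$ and two chains of integrators, of lengths $4$ and $6$, with generators

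$$v_1(k)=(0,\,-2k^3,\,1,\,2k^3-1),\qquad v_2(k)=(1,\,-k^5,\,k^2,\,k^5-k^2).$$

We claim that

$$1+M_N\asymp\max_{p,q\in[N]}\frac{q}{|p^3-2q^3|}. \tag{9}$$

Write the coordinates (3) as $z=(\varepsilon,y,\tau)$. The generators give the planes $\tau=2q^3y$ and $\varepsilon=p^5y-p^2\tau$, for $p,q\in[N]$. For $N\ge2$ these planes cut $R^3$ into pointed cones. So each $z$ is a sum of conforming vectors lying on lines in which two of the planes meet. There are three kinds of lines.

- Two planes of the first family meet in $y=\tau=0$.
- Planes of the second family with indices $p<p'$ meet in a line on which $|y|\le|\varepsilon|/(3p^4)$. On it, $\|z\|\le2|\varepsilon|$.
- Planes of different families meet in a line on which $\|z\|=\max\{|\varepsilon|,|\tau|\}$ and $\varepsilon=e(p,q)\tau$, where $e(p,q)=p^2(p^3-2q^3)/(2q^3)\ne0$.

Rescale as in Lemma 2.3 and apply Lemma 2.1, exactly as in the two parts of the proof of Theorem 3.1. This gives $1+M_N\asymp\max\{1,\max_{p,q}1/|e(p,q)|\}$. If $q<p<2q$, then $|e(p,q)|$ is within a factor $2$ of $|p^3-2q^3|/q$. Otherwise both numbers are at least $1/2$. This proves (9).

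For $q<p<2q$, the quotient in (9) is comparable to $1/(q^2|\sqrt[3]2-p/q|)$. By Roth's theorem [15], $M_N=O(N^\delta)$ for every $\delta>0$. A common trade-off bound for all horizons exists if and only if the continued fraction of $\sqrt[3]2$ has bounded partial quotients. This is a long-standing open question; see Shallit [16].

## 5. Conclusions

For box-constrained linear plants with rational data and a single, positive eigenvalue, we determined all possible growth laws of the Geoffrion bound, and hence of the exact penalty parameter, as the horizon increases. The classification shows that the existence of a horizon-independent bound is undecidable. A variant of the construction shows the same for the coincidence of efficiency and proper efficiency at infinite horizon. On a bank of integrators, unbounded growth occurs only for a closed null set of cost matrices.

The number of criteria in the undecidability results is fixed but large, and we have not tried to minimize it. We leave open the case of three criteria and the classification of growth laws for arbitrary spectra.
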